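\documentclass[conference,onecolumn,10pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\allowdisplaybreaks

\begin{document}

\title{Storage, Computation, and Communication: The Exact Tradeoff for Black-Box Maps with Long Intermediate Values}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study a MapReduce-like system whose map functions are black boxes. The nodes may store arbitrary codes of the files, forward raw data, interact over many rounds of a fixed schedule, and decide adaptively what to compute. Each output function is assigned symmetrically to $s$ nodes, and the cost of a multicast is any nondecreasing concave function of its number of receivers. For long intermediate values, we determine the storage-computation-communication region for every ratio of file length to intermediate value length, with a strong converse. For error-free protocols with a fixed computation pattern, the region is exact at all lengths. The tradeoff of Yan, Yang, and Wigger is the case of $s=1$, a shared link, and long files. For shorter files it can be strictly improved, and we give the optimal surface explicitly.
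\end{abstract}

\section{Introduction}

In the MapReduce framework \cite{MapReduce}, $K$ nodes compute $Q$ output functions
\begin{equation}
\phi_q(w_1,\cdots,w_N)=h_q\big(g_{q,1}(w_1),\cdots,g_{q,N}(w_N)\big),\qquad q=1,\cdots,Q,\label{eqn:phi}
\end{equation}
of $N$ files. The \emph{map function} $g_{q,n}$ turns the $F$-bit file $w_n$ into a $T$-bit \emph{intermediate value} (IVA), and the \emph{reduce function} $h_q$ turns $N$ IVAs into an output. The usual implementation has three phases. The nodes map the files they store, then multicast functions of the resulting IVAs, and finally decode the IVAs they miss and reduce them.

Li \emph{et al.} \cite{Li} found the least communication load of such procedures for a given storage space. They also treated the \emph{cascaded} setting, where each output function is reduced at $s$ nodes. Ezzeldin \emph{et al.} \cite{Ezzeldin} observed that many IVAs computed by their scheme are never used. Yan, Yang, and Wigger then counted storage space $r$ and computation load $c$ separately. For $s=1$, they gave a scheme \cite{YanD3C} and a matching converse \cite{YanITW}. Their optimal communication load is piecewise linear, and equals
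\begin{equation}
\frac{(1-r/K)^2}{c-r/K}\quad\text{at}\quad c=\frac rK+\Big(1-\frac rK\Big)g,\quad g=1,\cdots,\lfloor r\rfloor.\label{eqn:old}
\end{equation}
The journal version \cite{YanTIT} studies the number of files needed to reach this surface. Among other extensions, Yu \emph{et al.} \cite{Yu} bounded the load of an arbitrary uncoded placement and noted that several shuffle rounds do not lower their bound. Krishnan \emph{et al.} \cite{Krishnan} derived the same bound for general data exchange. Horii \cite{Horii} showed that linear dependence among the IVAs can reduce the load.

These converses leave out several natural options. A node could store coded files. It could also receive a file and map it afterwards, which is attractive when the file is shorter than its $Q$ IVAs together. It could choose its computations according to the data it has seen. In addition, a multicast to many nodes may cost more than a multicast to few.

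In this paper, we allow all of these at once, for every $s$ and every nondecreasing concave multicast cost. We assume that the maps are accessible only by evaluation, that storage is filled before any evaluation, that the transmission schedule is fixed, and that the reduce assignment is the symmetric one of \cite{Li}. Theorem~\ref{thm:main} gives the exact region as $T\to\infty$ with $F/T$ fixed. For error-free protocols with a fixed computation pattern, which include the procedures of \cite{YanITW}, it gives the exact region for every $F$ and $T$. In the setting of \cite{YanITW}, the known surface survives all the new options if and only if $F\geq(K-1)T$. To our knowledge, the three-way tradeoff for $s>1$, or for a nonconstant multicast cost, was not known even for three-phase procedures.

The achievability part combines file forwarding with the multicast code of \cite{Li}. The main contribution is the converse. The proofs in \cite{Li,YanITW,Krishnan} use induction over sets of nodes, and need to know which nodes hold each piece of data. Coded storage gives no such information. We instead sort the files and IVAs into a single list, according to what it costs to deliver them, and add up one entropy inequality for each tail of the list.

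\emph{Notations:} We write $[n]$ for $\{1,\cdots,n\}$, $(y)^+$ for $\max\{y,0\}$, and $\mathbb{I}(\cdot)$ for an indicator. Logarithms and entropies are in bits. We use the convention $0/0=0$.

\section{System Model}\label{sec:model}

Fix $K\geq2$, $s\in[K]$, and a multiple $Q$ of $\binom Ks$. The function $\phi_q$ in \eqref{eqn:phi} is reduced by the nodes of a set $\mathcal D_q\subseteq[K]$ of size $s$. Every $s$-subset of $[K]$ equals $\mathcal D_q$ for exactly $Q/\binom Ks$ indices $q$. The relative length of a file is the positive rational number
\[
\rho\triangleq\frac{F}{QT}.
\]
Multicasting one bit to $m$ nodes costs $f(m)$. The function $f$ is nondecreasing and concave on $\{0,\cdots,K-1\}$, with $f(0)=0$ and $f(1)=1$. The \emph{shared link} of \cite{Li,YanITW} has $f(m)=1$ for all $m\geq1$.

The files $w_n\in\{0,1\}^F$ and the maps $g_{q,n}:\{0,1\}^F\to\{0,1\}^T$ are uniformly random and mutually independent. This is the usual random-oracle description of a black box. Our lower bounds thus apply, in particular, to protocols that must work for all files and maps. The IVAs $v_{q,n}\triangleq g_{q,n}(w_n)$ are independent and uniform, as in \cite{Li,YanITW}. The nodes may share an independent random seed. A \emph{protocol} has three phases.

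1) \textbf{Storage Phase:} Node $k$ stores a string $Z_k$ of $z_k$ bits, which is an arbitrary function of all the files and the seed.

\begin{definition}[Storage Space]
The storage space is $r\triangleq\sum_{k=1}^Kz_k/(NF)$.
\end{definition}

2) \textbf{Map-Shuffle Phase:} Signals $X_1,X_2,\cdots$ are sent according to a fixed finite schedule. For each $j$, the schedule specifies the sender of $X_j$, its length $l_j$, and a nonempty set $\mathcal T_j$ of other nodes that receive it. Before, between, and after the transmissions, any node may make \emph{calls}. In a call, the node chooses $q$, $n$, and $y\in\{0,1\}^F$, and learns $g_{q,n}(y)$. All choices and signals of a node are arbitrary functions of its current view. The view of node $k$ consists of the seed, $Z_k$, and the signals and answers it has obtained so far.

\begin{definition}[Computation Load]
The computation load $c$ is the largest total number of calls made in an execution, divided by $NQ$.
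\end{definition}

\begin{definition}[Communication Load]
The communication load is $L\triangleq\sum_jf(|\mathcal T_j|)\,l_j/(NQT)$.
\end{definition}

3) \textbf{Reduce Phase:} From its final view, node $k$ estimates $v_{q,1},\cdots,v_{q,N}$ for each $q$ with $k\in\mathcal D_q$, and applies $h_q$. The execution \emph{succeeds} if all estimates of all nodes are correct.

We call a protocol \emph{oblivious} if it always succeeds and there are fixed sets $\mathcal A_{q,n}\subseteq[K]$ with the following property. In every execution, the calls to $g_{q,n}$ consist of one call at $w_n$ by each node of $\mathcal A_{q,n}$. Oblivious protocols may still use coded storage, forwarding, and interaction. The procedures of \cite{YanITW} are oblivious protocols with $Q=K$ and $s=1$ on a shared link, and their loads agree with the definitions above.

\begin{definition}\label{def:ach}
Given $K,Q,s,f$, and $\rho$, a storage-computation-communication (SCC) triple $(r,c,L)$ is \emph{achievable} if, for every $\epsilon>0$, there is a protocol with some $N$, some $T\geq1/\epsilon$, and $F=\rho QT$, that succeeds with probability at least $1-\epsilon$ and has loads at most $r+\epsilon$, $c+\epsilon$, and $L+\epsilon$. We let
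\[
L^*(r,c)\triangleq\inf\{L:(r,c,L)\text{ is achievable}\}.
\]
\end{definition}

\section{Main Result}\label{sec:result}

For $x\in[K]$, $0\leq i\leq s$, and $a\in[x]$, define
\[
p_x(i)\triangleq\frac{\binom xi\binom{K-x}{s-i}}{\binom Ks},\qquad
\psi_i(a)\triangleq\big(s-\min\{a,i\}\big)\,\frac{f\big(s-1+(a-i)^+\big)}{s-1+(a-i)^+}.
\]
Sums over $i$ run over the indices with $p_x(i)>0$, for which the argument of $f$ is at most $K-1$. For a vector $\mathbf a=(a_i)$ with entries in $[x]$, let
\[
c_{x,\mathbf a}\triangleq\sum_ip_x(i)\,a_i,\qquad L_{x,\mathbf a}\triangleq\sum_ip_x(i)\,\psi_i(a_i),
\]
and define the points
\[
P_{x,\mathbf a}\triangleq\big(x,\;c_{x,\mathbf a},\;L_{x,\mathbf a}\big),\qquad
R_{x,\mathbf a}\triangleq\big(1,\;c_{x,\mathbf a},\;L_{x,\mathbf a}+\rho f(x-1)\big).
\]
Let $\mathcal R$ be the set of triples that are componentwise at least some convex combination of these points. For $\alpha,\lambda>0$, the minimum of $L+\alpha r+\lambda c$ over $\mathcal R$ is
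\begin{equation}
\tau(\alpha,\lambda)\triangleq\min_{x\in[K]}\Big\{\alpha+\min\{\alpha(x-1),\rho f(x-1)\}+\sum_ip_x(i)\min_{a\in[x]}\big(\psi_i(a)+\lambda a\big)\Big\}.\label{eqn:tau}
\end{equation}

\begin{theorem}\label{thm:main}
In the model of Section~\ref{sec:model}, the set of achievable SCC triples is $\mathcal R$. Thus, for $r,c\geq1$,
\begin{equation}
L^*(r,c)=\sup_{\alpha,\lambda>0}\big\{\tau(\alpha,\lambda)-\alpha r-\lambda c\big\}.\label{eqn:Lstar}
\end{equation}
Moreover, the following hold for all $F$ and $T$ with $F=\rho QT$.
\begin{enumerate}
\item[(i)] Every protocol with loads $(r,c,L)$ and success probability $p>0$ satisfies, for all $\alpha,\lambda>0$,
\begin{equation}
L+\alpha r+\lambda c\geq\tau(\alpha,\lambda)-\Gamma\cdot\Big(\frac{K+c}{T}+\frac{\log(1/p)}{NQT}\Big),\label{eqn:finite}
\end{equation}
where $\Gamma\triangleq K+\alpha/\rho+Q\,\tau(\alpha,\lambda)$.
\item[(ii)] The loads of every oblivious protocol lie in $\mathcal R$. For every triple in $\mathcal R$ and every $\epsilon>0$, there is an oblivious protocol, with suitable $N$, whose loads exceed the triple by at most $\epsilon$.
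\end{enumerate}
\end{theorem}

\begin{IEEEproof}
The protocols are constructed in Remark~\ref{rem:scheme}. The lower bounds are proved in Section~\ref{sec:converse}.
\end{IEEEproof}

For the setting of \cite{YanITW}, the surface can be described completely. Define
\[
P_j\triangleq\Big(j,\;\frac{j(K+1-j)}{K},\;\frac1j-\frac1K\Big),\quad j\in[K],\qquad R\triangleq(1,1,\rho).
\]
The $P_j$ are the corner points of the surface in \cite{YanITW}. The point $R$ corresponds to storing each file once and broadcasting it.

\begin{corollary}\label{cor:link}
Consider $s=1$ and a shared link, and let $1\leq r\leq K$ and $c\geq1$.
\begin{enumerate}
\item[(a)] If $\rho\geq1-1/K$, then $L^*(r,c)$ is the tradeoff generated by $P_1,\cdots,P_K$, which is that of \cite[Theorem~1]{YanITW}.
\item[(b)] If $\rho\leq1/K$, then $L^*(r,c)=\rho(K-r)/(K-1)$.
\item[(c)] If $1/K<\rho<1-1/K$, let
\[
j_1\triangleq\Big\lceil\frac{2}{\rho+1/K}\Big\rceil-1,\qquad
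j_2\triangleq\min\Big\{\Big\lfloor\frac{2(K-1)}{K\rho}\Big\rfloor,\,K-1\Big\}.
\]
Over the polygon spanned by the projections of $R,P_{j_1},P_{j_1+1},\cdots,P_K$ to the $(r,c)$ plane, the graph of $L^*$ consists of the triangles
\[
RP_jP_{j+1}\ \ (j_1\leq j<j_2),\qquad RP_{j_2}P_K,\qquad P_jP_{j+1}P_K\ \ (j_2\leq j\leq K-2).
\]
Increasing $c$ beyond this polygon does not change $L^*(r,c)$.
\end{enumerate}
\end{corollary}

The corollary is proved in Section~\ref{sec:cor}. We point out four consequences of these results.
\begin{enumerate}
\item Take $Q=K$, $s=1$, and a shared link. Then $L^*(r,1)=\min\{1,\frac{F}{(K-1)T}\}(1-\frac rK)$. Hence the surface of \cite{YanITW} is optimal everywhere exactly when $F\geq(K-1)T$. For example, if $K=10$ and $F=3T$, then $L^*(2,1.6)=0.25$, while the best load in \eqref{eqn:old} for $r=2$ is $0.4$ and needs $c=1.8$.

\item The loads of a three-phase procedure, which stores whole files and sends functions of IVAs, do not depend on $F$. Letting $\rho\to\infty$ in part (ii) shows that the points $P_{x,\mathbf a}$ alone generate the exact region of these procedures. This adds the computation load and the multicast cost to the cascaded tradeoff in \cite[Theorem~2]{Li}.

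\item When larger multicasts cost more, it can be optimal to forward a file to only some of the nodes. For $s=1$ and $f(m)=\sqrt m$, we have $L^*(1,K)=\min_{x\in[K]}\{\rho\sqrt{x-1}+(1-x/K)/\sqrt x\}$. With $K=1000$ and $\rho=0.1$, the choice $x=10$ gives about $0.61$. No forwarding gives $0.999$, and forwarding to all nodes gives about $3.16$.

\item Inequality \eqref{eqn:finite} is a strong converse. For any triple outside $\mathcal R$, there are $\delta>0$ and $T_0$ such that every protocol within these loads has $p\leq2^{-\delta NT}$, for all $N$ and all $T\geq T_0$.
\end{enumerate}

\begin{remark}[Achievability]\label{rem:scheme}
We first achieve $P_{x,\mathbf a}$. Divide the files into $K!$ equal batches, one for each ordering $\pi$ of the nodes. Batch $\pi$ is stored by the set $\mathcal S$ of the first $x$ nodes of $\pi$. For a given $q$, let $i=|\mathcal S\cap\mathcal D_q|$. List $\mathcal S\cap\mathcal D_q$ and then $\mathcal S\setminus\mathcal D_q$, each in the order $\pi$. The first $a_i$ nodes of this list form a set $\mathcal A$, and they compute $v_{q,n}$ for all $n$ in the batch. Then
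\begin{equation}
|\mathcal D_q\setminus\mathcal A|=s-\min\{a_i,i\},\qquad|\mathcal D_q\cup\mathcal A|=s+(a_i-i)^+.\label{eqn:sizes}
\end{equation}
A fraction $p_x(i)$ of the indices $q$ has $|\mathcal S\cap\mathcal D_q|=i$. Hence $r=x$ and $c=c_{x,\mathbf a}$.

The IVAs are delivered with the code of Li \emph{et al.} \cite{Li}. For $\emptyset\neq\mathcal A\subsetneq\mathcal U\subseteq[K]$, concatenate into one block all IVAs $v_{q,n}$ that are computed exactly by $\mathcal A$ and have $\mathcal D_q\cup\mathcal A=\mathcal U$. The construction is invariant under relabeling of the nodes, so the block length depends only on $a=|\mathcal A|$ and $d=|\mathcal U|$. Split each block into $a$ equal pieces and assign one to each node of $\mathcal A$. For suitable $N$, the pieces are vectors over $\mathbb F_{2^K}$.

Fix $\mathcal U$ and $a$. Each $k\in\mathcal U$ is assigned $\binom{d-1}{a-1}$ pieces, and every other node of $\mathcal U$ lacks exactly $\binom{d-2}{a-1}$ of them. Node $k$ multicasts $\binom{d-2}{a-1}$ Vandermonde combinations of its pieces to $\mathcal U\setminus\{k\}$, and each receiver solves for the pieces it lacks. The cost per IVA bit is
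\[
f(d-1)\binom{d-2}{a-1}\Big/\binom{d-1}{a-1}=(d-a)\frac{f(d-1)}{d-1}.
\]
By \eqref{eqn:sizes}, this is $\psi_i(a_i)$. IVAs with $\mathcal D_q\subseteq\mathcal A$ need no transmission and have $\psi_i(a_i)=0$. Thus $L=L_{x,\mathbf a}$.

To achieve $R_{x,\mathbf a}$, store batch $\pi$ only at the first node of $\pi$. This node multicasts the batch to the other $x-1$ nodes of $\mathcal S$, which adds $\rho f(x-1)$ to the load. Then proceed as before. Rational convex combinations are obtained by dividing the files among these protocols. All of them are oblivious, exist for every $F$ and $T$, and load the $K$ nodes equally.
\end{remark}

\section{Converse}\label{sec:converse}

Fix a protocol with loads $(r,c,L)$, and let $z\triangleq\sum_kz_k=rNF$. We will restrict attention to a large set of executions in which the same nodes compute the same IVAs.

Consider a set $\mathcal N\subseteq[N]$ and nonempty sets $\mathcal A_{q,n}\subseteq[K]$ for $q\in[Q]$, $n\in\mathcal N$. We call the files $w_n$ and IVAs $v_{q,n}$ with $n\in\mathcal N$ the \emph{items}. Define
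\[
\mathcal S_n\triangleq\bigcup_{q}\mathcal A_{q,n},\qquad x_n\triangleq|\mathcal S_n|,\qquad d_{q,n}\triangleq|\mathcal D_q\cup\mathcal A_{q,n}|,\qquad\mathcal C_k\triangleq(v_{q,n}:k\in\mathcal A_{q,n}).
\]
We say that these sets form a \emph{$\Delta$-core} if there is a set $\mathcal E$, containing at least a fraction $2^{-\Delta}$ of all joint values of the items, and one execution for each value in $\mathcal E$, such that across these executions:
\begin{enumerate}
\item[(C1)] each $Z_k$ is a function of $(w_n)_{n\in\mathcal N}$;
\item[(C2)] each signal of node $k$ is a function of $Z_k$, $\mathcal C_k$, and the signals that node $k$ received earlier;
\item[(C3)] $Z_k$, $\mathcal C_k$, and the signals received by node $k$ determine $w_n$ if $k\in\mathcal S_n$, and determine $v_{q,n}$ if $k\in\mathcal D_q\cup\mathcal A_{q,n}$.
\end{enumerate}

\subsection{Auxiliary Lemmas}

The converse rests on two lemmas. The proof of the first is deferred to Section~\ref{sec:lemma}.

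\begin{lemma}\label{lem:main}
For every $\Delta$-core and every $\sigma>0$,
\begin{align}
NQT\cdot L+\sigma z+(K+\sigma)\Delta\geq{}&F\sum_{n\in\mathcal N}\Big(\sigma+\min\{\sigma(x_n-1),f(x_n-1)\}\Big)\notag\\
&+T\sum_{n\in\mathcal N}\sum_{q=1}^Q|\mathcal D_q\setminus\mathcal A_{q,n}|\,\frac{f(d_{q,n}-1)}{d_{q,n}-1}.\label{eqn:main}
\end{align}
\end{lemma}

On a shared link, the last line of \eqref{eqn:main} is the bound of \cite[Lemma~1]{Yu} and \cite[Theorem~1]{Krishnan} for the IVAs alone. Lemma~\ref{lem:main} shows that the cost of bringing the files to the nodes that map them must be paid in addition, however files and IVAs are coded together.

The second lemma conditions on success, as in the change-of-measure method of \cite{GuEffros,Tyagi}, and also on the pattern of calls.

\begin{lemma}\label{lem:core}
A protocol with success probability $p>0$ has a $\Delta$-core with $\Delta=NQ(K+c)+\log(1/p)$ and
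\begin{equation}
|\mathcal N|\geq N-\frac\Delta T,\qquad\sum_{n\in\mathcal N}\sum_{q=1}^Q|\mathcal A_{q,n}|\leq cNQ.\label{eqn:core}
\end{equation}
For an oblivious protocol, the same holds with $\Delta=0$.
\end{lemma}

\begin{IEEEproof}
Draw files $w_n$, values $v_{q,n}$, and functions $g'_{q,n}$ independently and uniformly. Set $g_{q,n}(w_n)=v_{q,n}$, and $g_{q,n}(y)=g'_{q,n}(y)$ for $y\neq w_n$. This gives the distribution of Section~\ref{sec:model}. Fix the seed and the functions $g'_{q,n}$ so that the protocol succeeds on at least a fraction $p$ of the values of the files and IVAs.

In an execution, consider the calls of node $k$ to $g_{q,n}$. Let $J_{k,q,n}$ be the position among them of the first call with argument $w_n$, and let $J_{k,q,n}=0$ if there is none. The array $(J_{k,q,n})$ has $KNQ$ nonnegative integer entries whose sum is at most $cNQ$. The number of such arrays is
\[
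\binom{KNQ+cNQ}{KNQ}\leq2^{NQ(K+c)}.
\]
Hence there is a set $\mathcal E_0$, containing at least a fraction $2^{-\Delta}$ of all values, on which the protocol succeeds and the array is constant. An oblivious protocol has $p=1$ and only one array, so this holds with $\Delta=0$. Let $\mathcal A_{q,n}\triangleq\{k:J_{k,q,n}>0\}$. The second inequality in \eqref{eqn:core} is then immediate for any $\mathcal N$.

On $\mathcal E_0$, node $k$ can be simulated from $Z_k$, its incoming signals, and the IVAs $v_{q,n}$ with $k\in\mathcal A_{q,n}$. If $J_{k,q,n}=0$, answer all its calls to $g_{q,n}$ by $g'_{q,n}$. Otherwise, do so until call number $J_{k,q,n}$, whose argument is $w_n$. From that call on, answer $v_{q,n}$ at this argument and use $g'_{q,n}$ elsewhere. The simulation produces each signal of node $k$ from the signals received before it. It also produces the node's estimates, which are correct, and each file $w_n$ for which $k\in\mathcal A_{q,n}$ for some $q$.

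Suppose that exactly $m$ of the sets $\mathcal A_{q,n}$ are empty. Simulating all nodes in the order of the schedule recovers these $m$ IVAs from the files and the other IVAs, because every IVA is estimated by some node. So $\mathcal E_0$ contains at most a fraction $2^{-mT}$ of all values, and $m\leq\Delta/T$. Let $\mathcal N$ be the set of $n$ for which all $\mathcal A_{q,n}$ are nonempty. Then $|\mathcal N|\geq N-\Delta/T$.

Finally, by averaging, fix the files and IVAs with $n\notin\mathcal N$ so that the corresponding slice $\mathcal E$ of $\mathcal E_0$ has density at least $2^{-\Delta}$. Property (C1) holds because the seed and the other files are fixed. Properties (C2) and (C3) follow from the simulation.
\end{IEEEproof}

\subsection{Proof of the Converse to Theorem~\ref{thm:main}}

Fix $\alpha,\lambda>0$ and take the core of Lemma~\ref{lem:core}. For $n\in\mathcal N$ and $q\in[Q]$, write $i=|\mathcal S_n\cap\mathcal D_q|$, $a=|\mathcal A_{q,n}|$, and $j=|\mathcal A_{q,n}\cap\mathcal D_q|$. Then $a\in[x_n]$ and $j\leq\min\{a,i\}$, and therefore
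\begin{equation}
|\mathcal D_q\setminus\mathcal A_{q,n}|\,\frac{f(d_{q,n}-1)}{d_{q,n}-1}=\frac{s-j}{s-j+a-1}\cdot f(s-j+a-1)\geq\psi_i(a).\label{eqn:psi}
\end{equation}
Indeed, both factors in the middle are nonnegative and nonincreasing in $j$.

Apply Lemma~\ref{lem:main} with $\sigma=\alpha/\rho$, and divide by $QT$. Since $F=\rho QT$, we obtain
\begin{align*}
&N(L+\alpha r+\lambda c)+\frac{(K+\sigma)\Delta}{QT}\\
&\overset{(a)}{\geq}\sum_{n\in\mathcal N}\bigg[\alpha+\min\{\alpha(x_n-1),\rho f(x_n-1)\}+\frac1Q\sum_{q=1}^Q\Big(\psi_{|\mathcal S_n\cap\mathcal D_q|}(|\mathcal A_{q,n}|)+\lambda|\mathcal A_{q,n}|\Big)\bigg]\\
&\overset{(b)}{\geq}|\mathcal N|\,\tau(\alpha,\lambda)\overset{(c)}{\geq}\Big(N-\frac\Delta T\Big)\tau(\alpha,\lambda).
\end{align*}
Here $(a)$ uses \eqref{eqn:core} and \eqref{eqn:psi}. Step $(b)$ follows from \eqref{eqn:tau}, because a fraction $p_{x_n}(i)$ of the indices $q$ has $|\mathcal S_n\cap\mathcal D_q|=i$. Step $(c)$ uses \eqref{eqn:core} again. Dividing by $N$ gives
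\[
L+\alpha r+\lambda c\geq\tau(\alpha,\lambda)-\frac{\Gamma\Delta}{NQT},
\]
which is \eqref{eqn:finite}. It follows that
\begin{equation}
L+\alpha r+\lambda c\geq\tau(\alpha,\lambda)\qquad\text{for all }\alpha,\lambda>0\label{eqn:planes}
\end{equation}
holds for every oblivious protocol, since then $\Delta=0$. It also holds for every achievable triple, by letting $\epsilon\to0$ in Definition~\ref{def:ach}.

It remains to see that \eqref{eqn:planes} describes $\mathcal R$. The set $\mathcal R$ is a polytope plus the nonnegative orthant. A triple outside it is strictly separated from it by a linear form with nonnegative coefficients. As there are finitely many generating points, the separation persists when all three coefficients are increased slightly. Scaling the coefficient of $L$ to one then gives a violation of \eqref{eqn:planes}. This proves the converse and \eqref{eqn:Lstar}.

\subsection{Proof of Lemma~\ref{lem:main}}\label{sec:lemma}

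We may assume $\mathcal N\neq\emptyset$. Let the items be uniformly distributed on $\mathcal E$, and write $|\xi|$ for the length in bits of an item $\xi$. Their joint entropy is at least their total length minus $\Delta$. So for every set $\mathcal I$ of items,
\begin{equation}
H(\text{items in }\mathcal I\mid\text{all other items})\geq\sum_{\xi\in\mathcal I}|\xi|-\Delta.\label{eqn:dense}
\end{equation}
We first treat the multicast cost $\min\{m,t\}$, and then write $f$ as a mixture of such costs.

Fix $t\in[K-1]$ and $\sigma_t\in(0,1]$. Attach three numbers to each item:
\[
(d,b,\mu)\triangleq
\begin{cases}
\big(x_n,\;x_nF,\;\sigma_t\big)&\text{for the file }w_n,\\[2pt]
\Big(d_{q,n},\;|\mathcal D_q\setminus\mathcal A_{q,n}|\,T,\;\frac{\min\{d_{q,n}-1,t\}}{d_{q,n}-1}\Big)&\text{for the IVA }v_{q,n}.
\end{cases}
\]
List the items as $\xi_1,\cdots,\xi_M$ so that their numbers $(d_\nu,b_\nu,\mu_\nu)$ satisfy $0\leq\mu_1\leq\cdots\leq\mu_M\leq1$. Set $\mu_0\triangleq0$.

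Call the signal $X_j$ \emph{wide} if $|\mathcal T_j|\geq t$, and \emph{narrow} otherwise. Let $X$ be the sequence of all wide signals. Let $Y_k$ consist of $Z_k$, $\mathcal C_k$, and all narrow signals received by node $k$. Define
\[
B\triangleq\sum_{j\text{ wide}}l_j,\qquad U\triangleq\sum_{j\text{ narrow}}|\mathcal T_j|\,l_j,\qquad u_\nu\triangleq|\xi_\nu|-H(\xi_\nu\mid X,\xi_1,\cdots,\xi_{\nu-1}).
\]
Notice that $0\leq u_\nu\leq|\xi_\nu|$ and $tB+U=\sum_j\min\{|\mathcal T_j|,t\}\,l_j$.

Fix $h\in[M]$ and let $\Xi\triangleq(\xi_1,\cdots,\xi_{h-1})$. We need four inequalities. First, by \eqref{eqn:dense} and the chain rule,
\begin{equation}
H(X|\Xi)\geq I(X;\xi_h,\cdots,\xi_M|\Xi)\geq\sum_{\nu\geq h}u_\nu-\Delta.\label{eqn:one}
\end{equation}

Second, let $X_{<j}$ denote the wide signals preceding $X_j$. By (C2), a wide signal $X_j$ sent by node $k$ is a function of $(Y_k,X_{<j})$. Keeping only the sender's term for each $j$ gives
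\begin{equation}
\sum_{k=1}^KI(Y_k;X|\Xi)=\sum_{j\text{ wide}}\sum_{k=1}^KI(Y_k;X_j|X_{<j},\Xi)\geq\sum_{j\text{ wide}}H(X_j|X_{<j},\Xi)=H(X|\Xi).\label{eqn:two}
\end{equation}
This is a standard property of interactive communication, cf. \cite{Csiszar}.

Third, let $\mathcal I_k$ be the set of $\nu\geq h$ such that (C3) lists $\xi_\nu$ for node $k$. These items are functions of $(Y_k,X)$. Apply the chain rule to them in the order of the list, and then condition each term on all earlier items. This gives
\[
H(Y_k|X,\Xi)\geq H\big((\xi_\nu)_{\nu\in\mathcal I_k}\,\big|\,X,\Xi\big)\geq\sum_{\nu\in\mathcal I_k}(|\xi_\nu|-u_\nu).
\]
Each $\nu\geq h$ belongs to exactly $d_\nu$ of the sets $\mathcal I_k$. As in the chain-rule proof of Shearer's inequality \cite{Madiman}, summing over $k$ yields
\begin{equation}
\sum_{k=1}^KH(Y_k|X,\Xi)\geq\sum_{\nu\geq h}d_\nu(|\xi_\nu|-u_\nu).\label{eqn:three}
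\end{equation}

Fourth, let $h^*$ be the position of the last file in the list. If $h>h^*$, then $\Xi$ determines every $Z_k$ by (C1). Also, $d_\nu|\xi_\nu|-b_\nu$ equals $0$ for a file and $|\mathcal A_{q,n}|T$ for the IVA $v_{q,n}$. Counting the bits of $Y_1,\cdots,Y_K$ that are not fixed by $\Xi$, we get
\begin{equation}
\sum_{k=1}^KH(Y_k|\Xi)\leq z\,\mathbb I(h\leq h^*)+U+\sum_{\nu\geq h}\big(d_\nu|\xi_\nu|-b_\nu\big).\label{eqn:four}
\end{equation}

Since $H(Y_k|\Xi)=I(Y_k;X|\Xi)+H(Y_k|X,\Xi)$, inequalities \eqref{eqn:one}--\eqref{eqn:four} combine to
\begin{equation}
\sum_{\nu\geq h}(d_\nu-1)u_\nu+z\,\mathbb I(h\leq h^*)+U+\Delta\geq\sum_{\nu\geq h}b_\nu,\qquad h\in[M].\label{eqn:tail}
\end{equation}
Multiply \eqref{eqn:tail} by $\mu_h-\mu_{h-1}\geq0$ and sum over $h$. As $\mu_{h^*}=\sigma_t$ and $\mu_M\leq1$,
\begin{equation}
\sum_{\nu=1}^M\mu_\nu(d_\nu-1)u_\nu+\sigma_tz+U+\Delta\geq\sum_{\nu=1}^M\mu_\nu b_\nu.\label{eqn:summed}
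\end{equation}
For an IVA, $\mu_\nu(d_\nu-1)u_\nu\leq tu_\nu$. For the file $w_n$, the bounds $0\leq u_\nu\leq F$ give
\[
\mu_\nu(d_\nu-1)u_\nu\leq tu_\nu+\big(\sigma_t(x_n-1)-t\big)^+F.
\]
Furthermore, \eqref{eqn:one} with $h=1$ gives $\sum_\nu u_\nu\leq H(X)+\Delta\leq B+\Delta$. Substituting these bounds into \eqref{eqn:summed}, we arrive at
\begin{align}
\sum_j\min\{|\mathcal T_j|,t\}\,l_j+\sigma_tz+(t+1)\Delta\geq{}&F\sum_{n\in\mathcal N}\Big(\sigma_t+\min\{\sigma_t(x_n-1),t\}\Big)\notag\\
&+T\sum_{n\in\mathcal N}\sum_{q=1}^Q|\mathcal D_q\setminus\mathcal A_{q,n}|\,\frac{\min\{d_{q,n}-1,t\}}{d_{q,n}-1}.\label{eqn:threshold}
\end{align}

We now pass to a general $f$. Let $\delta_t\triangleq f(t)-f(t-1)$ for $t\in[K-1]$, let $\delta_K\triangleq0$, and put $\beta_t\triangleq\delta_t-\delta_{t+1}$. The $\beta_t$ are nonnegative, because $f$ is concave and nondecreasing. Moreover,
\begin{equation}
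f(y)=\sum_{t=1}^{K-1}\beta_t\min\{y,t\},\qquad y=0,\cdots,K-1.\label{eqn:mixture}
\end{equation}
In particular, $\sum_t\beta_t=1$ and $\sum_t\beta_t(t+1)\leq K$. Use \eqref{eqn:mixture} to define $f(y)$ for all real $y\geq0$.

Suppose first that $\sigma\leq1$. The ratio $f(y)/y$ is continuous, equals $1$ at $y=1$, and tends to $0$. Choose $y^*\geq1$ with $f(y^*)=\sigma y^*$, and set $\sigma_t\triangleq\min\{1,t/y^*\}$. Then $\sum_t\beta_t\sigma_t=\sigma$. The quantity $\min\{\sigma_ty,t\}$ equals $\sigma_ty$ for $y\leq y^*$, and $\min\{y,t\}$ for $y\geq y^*$. In both cases,
\[
\sum_t\beta_t\min\{\sigma_ty,t\}\geq\min\{\sigma y,f(y)\}.
\]
Averaging \eqref{eqn:threshold} with the weights $\beta_t$ therefore proves \eqref{eqn:main}, even with $K\Delta$ in place of $(K+\sigma)\Delta$.

Finally, let $\sigma>1$. By (C2), all signals are functions of $Z_1,\cdots,Z_K$ and the IVAs. By (C3), so is each file $w_n$ with $n\in\mathcal N$, because $\mathcal S_n\neq\emptyset$. Applying \eqref{eqn:dense} to the set of files gives $z+\Delta\geq|\mathcal N|F$. Add $\sigma-1$ times this inequality to the bound for $\sigma=1$. Since $f(y)\leq y$, the minimum in \eqref{eqn:main} equals $f(x_n-1)$ for every $\sigma\geq1$, and \eqref{eqn:main} follows.

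\subsection{Proof of Corollary~\ref{cor:link}}\label{sec:cor}

For $s=1$ and a shared link, $\psi_0(a)=1/a$ and $\psi_1(a)=0$. So it suffices to take $a_1=1$. With $a_0=g\leq x$,
\[
P_{x,\mathbf a}=\Big(x,\;\frac xK+\Big(1-\frac xK\Big)g,\;\frac1g\Big(1-\frac xK\Big)\Big).
\]
This point lies on the segment $P_gP_K$, and equals $P_g$ when $x=g$. Also, $R_{1,\mathbf a}=P_1$ and $R_{K,\mathbf a}=R$, and every $R_{x,\mathbf a}$ with $x\geq2$ is componentwise at least $R$. Thus $\mathcal R$ is generated by $R,P_1,\cdots,P_K$.

In case (a), $R$ is componentwise at least $P_1$ and can be dropped. In case (b), all generators satisfy $L\geq\rho(K-r)/(K-1)$, with equality on the segment $RP_K$, where $c=1$.

For case (c), define
\[
\eta\triangleq1-\frac1K-\rho,\qquad\eta'\triangleq\frac{\eta}{1-1/K},\qquad\theta_j\triangleq\Big(1-\frac1j\Big)\Big(1-\frac1{j+1}\Big)=\frac{j-1}{j+1}.
\]
Then $j_1$ is the least $j$ with $\theta_j\geq\eta$. Likewise, $j_2$ is the smaller of $K-1$ and the least $j$ with $\theta_j>\eta'$. Since $0<\eta<\theta_{K-1}$ and $\eta<\eta'$, we have $2\leq j_1\leq j_2\leq K-1$. The projections of $R,P_{j_1},\cdots,P_K$ lie in this order on the parabola $c=r(K+1-r)/K$. They span a convex polygon with bottom edge on $c=1$, and the listed triangles project to a triangulation of it. We show that each triangle lies in a supporting plane of $\mathcal R$.

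Take $\mathbf y=(y_1,y_2,y_3)\in[0,1]^2\times[0,1/K]$, with elementary symmetric polynomials $e_1,e_2,e_3$. Define
\[
\Phi(r,c,L)\triangleq L+\big(e_2-(K+1)e_3\big)r+Ke_3\,c-e_1+\frac1K.
\]
The coefficient of $c$ is nonnegative. So is that of $r$, which equals $y_1y_2(1-Ky_3)+y_3(y_1+y_2-y_1y_2)$. Expanding gives
\[
j\,\Phi(P_j)=\prod_{m=1}^3(1-jy_m),\qquad\Phi(R)=\prod_{m=1}^3(1-y_m)-\eta.
\]
Hence $\Phi\geq0$ on $\mathcal R$ if $\Phi(R)\geq0$ and no $j\in[K]$ lies strictly between $1/y_1$ and $1/y_2$. When $y_3=1/K$, the value $j=K$ is exempt from the second condition. The following choices meet both conditions and make $\Phi$ vanish on the stated triangle.
\begin{itemize}
\item For $P_jP_{j+1}P_K$ with $j_2\leq j\leq K-2$, take $\mathbf y=(\frac1j,\frac1{j+1},\frac1K)$. Here $\Phi(R)>0$, because $\theta_j>\eta'$.
\item For $RP_jP_{j+1}$ with $j_1\leq j<j_2$, take $\mathbf y=(\frac1j,\frac1{j+1},1-\eta/\theta_j)$. Here $y_3\in[0,1/K]$, because $\eta\leq\theta_j\leq\eta'$.
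\item For $RP_{j_2}P_K$, take $\mathbf y=(\frac1{j_2},y_2,\frac1K)$ with $(1-\frac1{j_2})(1-y_2)=\eta'$. From $\theta_{j_2-1}\leq\eta'$ we get $y_2\leq\frac1{j_2-1}$. If $j_2<K-1$, then $\theta_{j_2}>\eta'$ gives $y_2>\frac1{j_2+1}$. If $j_2=K-1$, then $\rho>1/K$ gives $y_2>0$, which suffices.
\end{itemize}

It remains to treat the values of $c$ above the polygon. For its upper edges we use $y_3=0$, so that $\Phi$ does not depend on $c$. For $P_jP_{j+1}$ with $j_1\leq j\leq K-1$, take $\mathbf y=(\frac1j,\frac1{j+1},0)$, which gives $\Phi(R)=\theta_j-\eta\geq0$. For $RP_{j_1}$, take $\mathbf y=(\frac1{j_1},y_2,0)$ with $(1-\frac1{j_1})(1-y_2)=\eta$. Then $\theta_{j_1-1}<\eta\leq\theta_{j_1}$ gives $\frac1{j_1+1}\leq y_2<\frac1{j_1-1}$. In both cases $\Phi$ is nonnegative on $\mathcal R$ and vanishes on the edge, so increasing $c$ cannot lower the load.

\section{Conclusion}

We determined the SCC region for black-box maps and long IVAs, for every relative file length, every symmetric cascade, and every nondecreasing concave multicast cost. Each point of the region is reached by dividing the files among simple protocols, which either replicate a file in storage or multicast it once, and then run a coded shuffle. Coded storage, further interaction, and adaptive computation give no additional gain in this limit. The result does not settle adaptive protocols with short IVAs, for which it gives only the bound \eqref{eqn:finite}. Nor does it cover data-dependent schedules, maps with known structure \cite{Horii}, or other reduce assignments \cite{Woolsey}.

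\begin{thebibliography}{99}

\bibitem{MapReduce} J. Dean and S. Ghemawat, ``MapReduce: Simplified data processing on large clusters,'' in \emph{Proc. USENIX OSDI}, 2004.

\bibitem{Li} S. Li, M. A. Maddah-Ali, Q. Yu, and A. S. Avestimehr, ``A fundamental tradeoff between computation and communication in distributed computing,'' \emph{IEEE Trans. Inf. Theory}, vol. 64, no. 1, pp. 109--128, 2018.

\bibitem{Ezzeldin} Y. H. Ezzeldin, M. Karmoose, and C. Fragouli, ``Communication vs distributed computation: An alternative trade-off curve,'' in \emph{Proc. IEEE ITW}, 2017.

\bibitem{YanD3C} Q. Yan, S. Yang, and M. Wigger, ``A storage-computation-communication tradeoff for distributed computing,'' arXiv:1805.10462, 2018.

\bibitem{YanITW} Q. Yan, S. Yang, and M. Wigger, ``Storage, computation, and communication: A fundamental tradeoff in distributed computing,'' arXiv:1806.07565, 2018.

\bibitem{YanTIT} Q. Yan, S. Yang, and M. Wigger, ``Storage-computation-communication tradeoff in distributed computing: Fundamental limits and complexity,'' \emph{IEEE Trans. Inf. Theory}, vol. 68, no. 8, 2022.

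\bibitem{Yu} Q. Yu, S. Li, M. A. Maddah-Ali, and A. S. Avestimehr, ``How to optimally allocate resources for coded distributed computing?'' arXiv:1702.07297, 2017.

\bibitem{Krishnan} P. Krishnan, L. Natarajan, and V. Lalitha, ``An umbrella converse for data exchange: Applied to caching, computing, and shuffling,'' arXiv:2010.10459, 2020.

\bibitem{Horii} S. Horii, ``Improved computation-communication trade-off for coded distributed computing using linear dependence of intermediate values,'' arXiv:2005.06118, 2020.

\bibitem{GuEffros} W. Gu and M. Effros, ``A strong converse for a collection of network source coding problems,'' in \emph{Proc. IEEE ISIT}, 2009.

\bibitem{Tyagi} H. Tyagi and S. Watanabe, ``Strong converse using change of measure arguments,'' \emph{IEEE Trans. Inf. Theory}, vol. 66, no. 2, 2020.

\bibitem{Csiszar} I. Csisz\'ar and P. Narayan, ``Secrecy capacities for multiterminal channel models,'' \emph{IEEE Trans. Inf. Theory}, vol. 54, no. 6, 2008.

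\bibitem{Madiman} M. Madiman and P. Tetali, ``Information inequalities for joint distributions, with interpretations and applications,'' \emph{IEEE Trans. Inf. Theory}, vol. 56, no. 6, 2010.

\bibitem{Woolsey} N. Woolsey, R.-R. Chen, and M. Ji, ``A combinatorial design for cascaded coded distributed computing on general networks,'' arXiv:2008.00581, 2020.

\end{thebibliography}

\end{document}
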